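# Near-Minimax Regret for Logistic Bandits with $\ell_p$-Bounded Approximation Error, $p\ge2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed logistic bandits in dimension $d$ whose mean rewards deviate from the model. Features and deviations are fixed before play. The array of deviations over all $T$ rounds and all arms has $\ell_p$ norm at most $C$, where $2\le p\le\infty$. For $d,T\ge3$ and $K>T$, we prove that the minimax expected regret is
$$\min\Big\{T,\ \sqrt{dT}+C\,T^{1-1/p}+\big(\sqrt d\,CT\big)^{p/(p+2)}\Big\},$$
up to factors polynomial in $\log(TK)$ and the curvature parameter $\kappa$. The upper bound holds for every $K$. Thus the familiar $\sqrt d$ amplification of model error disappears at $p=2$, while some polynomial amplification is unavoidable for every $p>2$. At $C=0$, the bound has no additive dimension term, where the best earlier term was $d^{4/3}$. To the same accuracy, we determine the trade-off between regret under the exact model and regret under model error. Our general algorithm is not computationally efficient, but a polynomial-time variant attains the rate for $p=2$ without knowing $C$.

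## 1 Introduction

In a logistic bandit, the success probability of an arm is modeled as the logistic function of a linear score. With finitely many time-varying arms, the leading regret term is of order $\sqrt{dT}$. Algorithms that attain it approximate the logistic curve by a line, and they pay an additive term for the error.

Without assuming context diversity, Bae & Lee (2026) obtained an additive term $d^{5/2}$. Anonymous (2026) lowered it to $d^{3/2}$ by bounding a sum of approximation errors in place of their maximum, and then to $d^{4/3}$ by using secant lines.

This suggests asking how far accounting by sums can go. If approximation errors are small in total, what is the least regret they must cause? We ask this for the error of linearization, and also for arbitrary error in the logistic model itself, which those papers exclude.

For linear rewards, existing bounds with at most logarithmic dependence on $K$ charge each round for its largest error and multiply by $\sqrt d$ (Lattimore et al., 2020; Foster et al., 2020; Liu et al., 2024). For errors of $\ell_p$ norm $C$, this gives $\sqrt d\,CT^{1-1/p}$, whereas the errors alone force only $CT^{1-1/p}$. We locate the answer between the two. The following summary concerns expected regret on instances fixed before play, takes $p\ge2$, and omits logarithmic and curvature factors.

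- **Upper bound.** SupBetLog (Algorithm 1) takes a regret budget $R_0\gtrsim\sqrt{dT}$ and knows neither $p$ nor $C$. Its regret is at most
$$R_0+CT^{1-1/p}+\big((\sqrt d\,CT)^p/R_0\big)^{1/(p+1)}$$
(Theorem 1). Under the exact model, the smallest budget gives $\sqrt{dT}$, so linearization costs no additive term.
- **Lower bound.** For $d,T\ge3$ and $K>T$, no algorithm has a better trade-off, apart from the trivial bound $T$ (Theorem 2). Optimizing $R_0$ gives the minimax rate (Corollary 1). For $2<p<\infty$, attaining it at every $C$ requires information about $C$.
- **An efficient algorithm for $p=2$.** A simpler variant runs in polynomial time and has regret $\sqrt{dT}+C\sqrt T$ for unknown $C$ (Proposition 1).

The table shows regret divided by $\sqrt T$ when $CT^{1-1/p}=\sqrt{dT}$ and $K>T\ge d^2$. The last two rows are tight.

| | $p=2$ | $p=4$ | $p=\infty$ |
|---|---|---|---|
| Earlier bounds, linear rewards | $d$ | $d$ | $d$ |
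| Best possible with $C$ known | $d^{1/2}$ | $d^{2/3}$ | $d$ |
| Best possible while keeping $\sqrt{dT}$ at $C=0$ | $d^{1/2}$ | $d^{7/10}$ | $d$ |

## 2 Related Work

**Logistic bandits.** Li et al. (2017) and Jun et al. (2021) obtain a leading $\sqrt{dT}$ term under context diversity, using the levels of Auer (2002) and Chu et al. (2011). Mason et al. (2022) traced the additive term to estimation bias. The closest results are those of Bae & Lee (2026) and Anonymous (2026), whose division of samples into an initial set and a correction set we retain. Their guarantees hold with high probability, and the secant algorithm has a smaller curvature factor in its leading term than ours. We optimize the dependence on $d$, $T$ and $C$ only. Jin (2026) shows that $\sqrt{dT}$ is unattainable, even for linear rewards, if the arm sets adapt to the history.

**Misspecification and corruption.** Du et al. (2020) and Lattimore et al. (2020) derived the $\sqrt d$ amplification of uniform error from nearly orthogonal features. Our lower bound uses their construction, with the number of arms tuned to the regret budget as in the trade-offs of Lattimore (2015).

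Takemura et al. (2021) attain $\sqrt{dT}+\sqrt d\,CT$ for linear contextual bandits with $p=\infty$. Foster et al. (2020) use the root mean square of the per-round maximum errors, and Liu et al. (2024) use their sum, for a fixed arm set. These measures differ from ours, and on individual instances their bounds can be smaller. Exponential weights over policies avoids amplification but costs a factor $\sqrt K$ (Auer et al., 2002). Maran & Szepesvári (2026) reduce amplification for certain kernels. We know of no earlier matching bounds for $2\le p<\infty$, even with linear rewards.

**Estimation techniques.** Our initial estimate is an online Newton recursion (Hazan et al., 2007). Removing nonlinear bias with complex noise goes back to Stefanski (1989), for Gaussian observations. Our correction combines several known ideas:

- Gaussian reward perturbations (Kveton et al., 2020);
- the PAC-Bayesian margin argument (Langford & Shawe-Taylor, 2002);
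- forecasts that balance bets (Vovk et al., 2005);
- ignoring small disagreements to avoid amplification (Amortila et al., 2024).

Sampling at several rates follows Lykouris et al. (2018) and is related to online leverage sampling (Cohen et al., 2016).

## 3 Problem Setting

In round $t\in[T]$, the learner sees features $x_{t,a}\in\mathbb R^d$ for $a\in[K]$, chooses $a_t$, and receives $r_t\in\{0,1\}$. With $\mu(z)=(1+e^{-z})^{-1}$, the mean rewards are
$$m_{t,a}=\mu(x_{t,a}^\top\theta_\star)+\zeta_{t,a}\in[0,1].$$
Both $\theta_\star$ and the error array $\zeta$ are unknown. The regret is $R_T=\sum_t(\max_am_{t,a}-m_{t,a_t})$.

**Assumption 1.** All features satisfy $\|x_{t,a}\|_2\le1$, and $\|\theta_\star\|_2\le B$ for a known $B\ge1$.

**Assumption 2.** The features, $\theta_\star$ and $\zeta$ are fixed before play. The rewards are $r_t=\mathbb 1\{U_t\le m_{t,a_t}\}$ for independent $U_t\sim\mathrm{Unif}[0,1]$.

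**Notation.** Let $\|\zeta\|_p=(\sum_{t,a}|\zeta_{t,a}|^p)^{1/p}$. At $p=\infty$, norms and exponents are read as limits. Write $z_+=\max\{z,0\}$ and $\kappa=1/\dot\mu(B)$. For a complex vector, $\|\theta\|_V^2=\bar\theta^\top V\theta$. The letters $c,c'$ denote positive absolute constants that may change between occurrences. We take $T\ge3$ and set
$$L=\log(72T^2K),\qquad A=320\kappa,\qquad\lambda=(144A)^2L,\qquad\alpha=2B\sqrt\lambda .$$

## 4 SupBetLog: Estimation under an Error Budget

We first construct an estimate that has dimension-free confidence widths under the exact model and responds stably to model error. We then correct it with a second sample. Finally, we choose how often to sample each arm.

### 4.1 The Initial Estimate

Applying $\mu$ to a noisy prediction creates bias. A secant through two independent predictions cancels the quadratic part of this bias. We cancel all orders by moving the noise into the complex plane.

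Let $W$ be the principal Lambert function, which inverts $t\mapsto te^t$ near zero. For $|y|\le2$ and $|w|=16$, define
$$\psi(y,w)=w\,e^{W(y/w)}.$$
If $w$ is uniform on its circle and $f$ is holomorphic on $\{|z|<20\}$, then
$$\mathbb E_w f(\psi(y,w))=f(0)+y f'(0).\tag{1}$$
We prove this in Section B.1. In particular, a centered residual $y$ gives $f(\psi(y,w))$ the mean $f(0)$.

To define an update on the whole plane, we use the smooth clipping
$$\mathrm{cl}_b(v)=\int_0^v\big(1-4(|u|-b)_+\big)_+du,\qquad\Pi(z)=\mathrm{cl}_{B+1/8}(\operatorname{Re}z)+\mathrm i\,\mathrm{cl}_{1/8}(\operatorname{Im}z).$$
For a response $y\in[-1,2]$, put
$$\varphi(z;y,w)=8\kappa\big[\psi\big(y-\mu(\Pi(z)),w\big)-z+\Pi(z)\big].$$
Starting from $\theta_0=0\in\mathbb C^d$ and $V_0=\lambda I$, we process observations $(x_i,y_i)$ with $\|x_i\|_2\le1$ by
$$V_i=V_{i-1}+x_ix_i^\top,\qquad\theta_i=\theta_{i-1}+\varphi(x_i^\top\theta_{i-1};y_i,w_i)\,V_i^{-1}x_i.\tag{2}$$
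Each $w_i$ is a fresh uniform point on the circle of radius 16.

**Lemma 1.** *Fix $x_1,\dots,x_n$ with $n\le T$. Let $y_i\in[-1,2]$ be independent with means $\mu(x_i^\top\theta_\star)$. For each fixed $x\in\mathbb R^d$, with probability at least $1-4e^{-L}$,*
$$|x^\top(\theta_n-\theta_\star)|\le\alpha\|x\|_{V_n^{-1}}.$$

**Lemma 2.** *Let $\theta_i,\theta_i'$ follow (2) with the same $x_i,w_i$ and with responses $y_i,y_i'\in[-1,2]$. Put $Y_n=\sum_{i\le n}(y_i-y_i')^2$. Then*
$$\|\theta_n-\theta_n'\|_{V_n}^2+\sum_{i\le n}|x_i^\top(\theta_{i-1}-\theta'_{i-1})|^2\le2A^2Y_n.$$
*There is also one sequence $b_1,b_2,\ldots\in\mathbb C$ such that, for every $n$,*
$$\theta_n-\theta_n'=V_n^{-1}\sum_{i\le n}b_ix_i,\qquad\sum_{i\le n}|b_i|^2\le4A^4Y_n.$$

### 4.2 Correcting the Estimate by Betting

By Lemma 2, model error moves the estimate by $V^{-1}\sum_ib_ix_i$ for an unknown sequence $b$. We place a Gaussian prior on this displacement and learn only the part that causes large prediction errors.

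A *predictor* with accuracy $\epsilon\le1$ and scale $\sigma$ stores two sets of rounds, $P$ and $E$. Write $x_t=x_{t,a_t}$. The rewards in $P$ determine $V$ and $\theta$ through (2). Each $g\in\mathbb R^T$ defines a candidate mean
$$f(x,g)=\mu\Big(\operatorname{Re}x^\top\theta+\sigma\,x^\top V^{-1}\sum_{i\in P}g_ix_i\Big).$$
The predictor keeps a probability measure $\nu$ on $g$, initially $\nu_0=N(0,I_T)$. Define the stake
$$\chi(v)=\operatorname{sign}(v)\min\{\epsilon,(|v|-\epsilon)_+\}.$$
The prediction $\hat m(x)$ is the smallest solution in $[0,1]$ of
$$\int\chi\big(f(x,g)-\hat m(x)\big)\,\nu(dg)=0.\tag{3}$$
A solution exists because the integral is continuous in $\hat m(x)$, nonnegative at 0 and nonpositive at 1. When an observation $(x,r)$ enters $E$, we update
$$\nu(dg)\leftarrow\Big[1+\tfrac12\chi\big(f(x,g)-\hat m(x)\big)\big(r-\hat m(x)\big)\Big]\nu(dg).\tag{4}$$
By (3), the total mass remains one. Candidates within $\epsilon$ of the prediction place no bet, which keeps small model errors from accumulating.

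### 4.3 Algorithm and Prediction Bound

Fix $R_0\ge\alpha\sqrt{dT}$. If $R_0>T$, our bounds are trivial and the learner may play arbitrarily. Otherwise set
$$S=\lfloor\log_2(T/R_0)\rfloor,\quad J=\lceil\log_2(TK)\rceil,\quad\epsilon_s=2^{-s},\quad\tau_s=\frac{d\epsilon_s}{R_0},\quad\sigma_s^2=\frac{\epsilon_s^2}{2L\tau_s}.$$
For $0\le s\le S$ we have $\epsilon_s\ge R_0/T\ge\alpha^2d/R_0$, and hence $\alpha^2\tau_s\le\epsilon_s^2$.

Level $s$ has predictors $(s,1),\dots,(s,J)$, each with accuracy $\epsilon_s$ and scale $\sigma_s$. A predictor *covers* $x$ if its current matrix satisfies $\|x\|_{V^{-1}}^2\le\tau_s$.

**Algorithm 1** SupBetLog$(R_0)$

In each round, set $\mathcal A=[K]$ and perform the following steps for $s=0,\dots,S$.

1. For $a\in\mathcal A$, let $j(a)$ be the largest $j$ such that predictor $(s,j)$ covers $x_{t,a}$, or 0 if there is none. Put $q_a=2^{-j(a)}$ and $Q=\sum_{a\in\mathcal A}q_a$.
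2. With probability $\min\{1,Q\}$, *explore*. Play $a$ with probability $q_a/Q$ and toss a fair coin.
   - On heads, add the round to the set $P$ of predictor $(s,j(a)+1)$.
   - On tails, add it to the set $E$ of predictor $(s,j(a))$.

   Discard the observation if the named predictor does not exist. End the round.
3. Otherwise, *eliminate*. Here $Q<1$, so every $j(a)\ge1$. Let $\hat m_a$ be the prediction of $(s,j(a))$ at $x_{t,a}$. Keep in $\mathcal A$ the arms with $\hat m_a\ge\max_{b\in\mathcal A}\hat m_b-6\epsilon_s$.

If the round passes level $S$, play any arm in $\mathcal A$.

Predictor $(s,j)$ samples each offered arm with probability at most $2^{-j}$. It samples the arms on which its predictions may be used with probability $2^{-j-1}$. These rates cancel in the analysis, which is why no power of $K$ appears.

If round $t$ eliminates at level $s$, define $D_{t,s}=\max_{a}(|\hat m_a-m_{t,a}|-3\epsilon_s)_+$, where the maximum is over the arms entering that level. Otherwise set $D_{t,s}=0$. For $\Delta>0$, let
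$$\Psi_1(\Delta)=\sum_{t,a}(|\zeta_{t,a}|-\Delta)_+,\qquad\Psi_2(\Delta)=\sum_{t,a}\Big(\frac{\sqrt d\,|\zeta_{t,a}|}{\Delta}-1\Big)_+^2.$$

**Lemma 3.** *Under Assumptions 1 and 2, every level with $\epsilon_s\ge2A\sqrt L\,\Delta$ satisfies*
$$\mathbb E\sum_tD_{t,s}\le J\big(3\Psi_1(\Delta)+8A^2\Psi_2(\Delta)/R_0+1\big).$$

### 4.4 Regret Upper Bound

Define $\Phi_p(C,R_0)=(\sqrt d\,CT)^{p/(p+1)}R_0^{-1/(p+1)}$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $R_0\ge\alpha\sqrt{dT}$, SupBetLog$(R_0)$ satisfies*
$$\mathbb ER_T\le cL^3R_0+c\kappa^2L^2\inf_{\Delta>0}\Big\{T\Delta+\Psi_1(\Delta)+\frac{\Psi_2(\Delta)}{R_0}\Big\}.\tag{5}$$
*Consequently, for all $p\in[2,\infty]$ and $C\ge\|\zeta\|_p$,*
$$\mathbb ER_T\le cL^3R_0+c\kappa^2L^2\big(CT^{1-1/p}+\Phi_p(C,R_0)\big).\tag{6}$$

*Proof sketch.* Up to logarithms, level $s$ explores $R_0/\epsilon_s$ times, at a cost of order $\epsilon_s$ each. Lemma 3 bounds the cost of mistaken eliminations down to accuracy about $\Delta$. Later mistakes cost about $\Delta$ per round, because the surviving arms are already that close. Section A gives the proof. □

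When $\zeta=0$, the choice $R_0=\alpha\sqrt{dT}$ gives regret $O(\kappa BL^{7/2}\sqrt{dT})$.

The integral in (3) is high-dimensional, and we make no efficiency claim for it. For $p=2$ it can be omitted.

**Proposition 1.** *Modify SupBetLog$(\alpha\sqrt{dT})$ by predicting $\hat m(x)=\mu(\operatorname{Re}x^\top\theta)$ and by sending each observation meant for $E$ to the set $P$ of the same predictor. This variant uses polynomially many arithmetic operations and evaluations of $\exp$ and $W$. Under Assumptions 1 and 2,*
$$\mathbb ER_T\le cL^3\alpha\sqrt{dT}+c\kappa L^{3/2}\|\zeta\|_2\sqrt T .$$

## 5 Regret Lower Bounds

In this section, an instance is any choice of features, $\theta_\star$ and $\zeta$ satisfying Assumptions 1 and 2.

**Theorem 2.** *Let $d,T\ge3$, $K>T$, $p\in[2,\infty]$ and $C\ge0$. Suppose an algorithm has expected regret at most $R_0$ on all instances with $\zeta=0$, and at most $R$ on all instances with $\|\zeta\|_p\le C$, where $R\ge R_0$. Then*
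$$R_0\ge c\min\{T,\sqrt{dT}\},\qquad R\ge c\min\{T,CT^{1-1/p}\},\qquad R\ge c\min\Big\{T,\frac{\Phi_p(C,R_0)}{\sqrt{\log T}}\Big\}.$$

*Proof sketch.* An algorithm with budget $R_0$ can test only about $R_0\Delta$ arms that appear to have gap $\Delta$. We offer slightly more such arms, with nearly orthogonal features, and make one of them optimal. Hiding its effect on the others takes errors of size about $\Delta/\sqrt d$ on about $TR_0\Delta$ entries. Setting their $\ell_p$ norm equal to $C$ gives $T\Delta\approx\Phi_p(C,R_0)$. Section D gives the proof. □

**Corollary 1.** *Let $d,T\ge3$, $K>T$, $p\in[2,\infty]$ and $C\ge0$, and put*
$$\mathcal R=\min\big\{T,\ \sqrt{dT}+CT^{1-1/p}+(\sqrt d\,CT)^{p/(p+2)}\big\}.$$
*The minimax expected regret over instances with $\|\zeta\|_p\le C$ lies between $c\mathcal R/\sqrt{\log T}$ and $c'\kappa^2L^{7/2}\mathcal R$.*

The third term can be written as
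$$(\sqrt d\,CT)^{\frac p{p+2}}=d^{\frac{p-2}{2p+4}}\,\big(CT^{1-1/p}\big)^{\frac p{p+2}}\big(\sqrt{dT}\big)^{\frac2{p+2}}.$$
It therefore exceeds the larger of the first two terms by at most $d^{(p-2)/(2p+4)}$, with equality when those terms coincide.

At that value of $C$, and for $T\ge d^2$, the minimax rate is $d^{p/(p+2)}\sqrt T$. An algorithm that also attains $\sqrt{dT}$ under the exact model must pay $d^{(2p-1)/(2p+2)}\sqrt T$, and Theorem 1 attains this. The second exponent is strictly larger exactly when $2<p<\infty$.

**Remark 1.** The results also hold for the linear model $\mu(z)=1/2+z/4$ with $B=1$ and $\kappa=4$, provided predicted means are clipped to $[0,1]$. The proofs use only holomorphy, the bounds (9), the real Lipschitz constant $1/4$, the value $\mu(0)=1/2$, and $\dot\mu\ge1/6$ on $[-1,1]$.

**Remark 2.** We do not determine the rate for $p<2$, the rate for $K\le T$, or the optimal dependence on $\kappa$.

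## A Proofs of Theorem 1 and Proposition 1

Both results follow from one regret decomposition.

**Lemma 4.** *In either algorithm, each predictor at level $s$ receives at most $2dL/\tau_s$ observations on heads. For every $s_*\in\{0,\dots,S\}$,*
$$\mathbb ER_T\le cL^3R_0+12T\epsilon_{s_*}+2\sum_{s\le s_*}\mathbb E\sum_tD_{t,s}.\tag{7}$$

*Proof.* An observation received on heads is not covered by its predictor, by the maximality of $j(a)$. Since $\tau_s\le1$, the count follows from (16).

At each level, the expected number of heads discarded because $j(a)=J$ is at most $TK2^{-J-1}\le1/2$. The coin is fair, so the expected number of explorations at level $s$ is at most
$$4JdL/\tau_s+1=4JLR_0/\epsilon_s+1.\tag{8}$$

Consider an elimination at level $s$, and let $a^*$ be the best entering arm. Every prediction has error at most $3\epsilon_s+D_{t,s}$. Hence each retained arm has mean at least $m_{t,a^*}-12\epsilon_s-2D_{t,s}$. If $a^*$ is removed, the arm with the largest prediction has mean at least $m_{t,a^*}-2D_{t,s}$. The best active mean thus falls by at most $2D_{t,s}$.

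It follows that every arm passing level $s$ has gap at most $12\epsilon_s+2\sum_{s'\le s}D_{t,s'}$. Apart from the $D$ terms, an exploration at level $s\le s_*$ costs at most $24\epsilon_s$, also when $s=0$. Every other round costs at most $12\epsilon_{s_*}$. Summing with (8) and using $J,S+1\le2L$ proves (7). □

*Proof of Theorem 1.* Fix $\Delta>0$. If $2A\sqrt L\Delta>1$, then $R_T\le T\le2A\sqrt L\,T\Delta$. Otherwise, let $s_*$ be the largest level with $\epsilon_{s_*}\ge2A\sqrt L\Delta$. Then
$$\epsilon_{s_*}\le\max\{4A\sqrt L\Delta,\ 2R_0/T\}.$$
Substituting this and Lemma 3 into (7) gives (5).

For (6), first let $p<\infty$ and $C>0$. Write $\Phi=\Phi_p(C,R_0)$ and choose $\Delta=\max\{CT^{-1/p},\Phi/T\}$. For $v\ge0$ and $p\ge2$, both $(v-1)_+$ and $(v-1)_+^2$ are at most $v^p$. Therefore
$$\Psi_1(\Delta)\le\Delta(C/\Delta)^p\le T\Delta,\qquad\frac{\Psi_2(\Delta)}{R_0}\le\frac{(\sqrt d\,C/\Delta)^p}{R_0}\le\frac{(\sqrt d\,CT)^p}{\Phi^pR_0}=\Phi .$$
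For $p=\infty$, take $\Delta=\sqrt d\,C$, so that both sums vanish. For $C=0$, let $\Delta\downarrow0$. □

*Proof of Proposition 1.* Fix a predictor $(s,j)$. Let $\theta^\circ$ follow its recursion with responses $r_t-\zeta_{t,a_t}$. Put $v_{t,a}=x_{t,a}^\top(\theta-\theta^\circ)$, evaluated before round $t$.

Given the history on arrival at level $s$, each arm enters this predictor with probability at most $2^{-j}$. The probability equals $2^{-j-1}$ if $j(a)=j$ and $Q<1$. Since $v_{t,a}$ is determined by that history, Lemma 2 gives
$$\mathbb E\sum_{t:\,Q<1}\ \sum_{a:\,j(a)=j}|v_{t,a}|^2\le2^{j+1}\,\mathbb E\sum_{t\in P}|v_{t,a_t}|^2\le2^{j+2}A^2\,\mathbb E\sum_{t\in P}\zeta_{t,a_t}^2\le4A^2\|\zeta\|_2^2 .$$
The first sum runs over rounds that reach level $s$ and over their active arms.

By Lemma 1 and Section E.1, except with probability $4Ke^{-L}$ in each round, all covered active arms satisfy $|x_{t,a}^\top(\theta^\circ-\theta_\star)|\le\epsilon_s$ for their predictors $(s,j(a))$. In that case $D_{t,s}\le\max_a(|\zeta_{t,a}|+|v_{t,a}|/4)$. In every case $D_{t,s}\le1$. Cauchy–Schwarz yields
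$$\mathbb E\sum_tD_{t,s}\le(1+A\sqrt J/2)\,\|\zeta\|_2\sqrt T+1.$$
Now apply (7) with $s_*=S$. □

## B Proofs of Lemmas 1 and 2

We establish the properties of the update, then stability and concentration. The last step uses (1) to control the mean.

### B.1 Properties of the Update

The Taylor coefficients of $W$ are $(-n)^{n-1}/n!$. Hence $|W(s)|\le-W(-1/8)<1/6$ for $|s|\le1/8$. Evaluating $W$ at $y/w$, we have
$$\partial_y\psi=\frac1{1+W},\qquad\partial_y^2\psi=-\frac{e^{-W}}{w(1+W)^3}.$$
For $|y|\le2$ and $|w|=16$, it follows that
$$|\psi|<19,\qquad\tfrac67\le|\partial_y\psi|\le\tfrac65,\qquad|\arg\partial_y\psi|\le\tfrac14,\qquad|\partial_y^2\psi|\le1.$$

*Proof of (1).* Averaging $\psi^k=w^ke^{kW(y/w)}$ over $w$ gives $y^k$ times the $k$-th Taylor coefficient of $e^{kW(s)}$. The substitution $s=te^t$ shows that this coefficient is
$$\frac1{2\pi\mathrm i}\oint\frac{e^{kW(s)}}{s^{k+1}}\,ds=\frac1{2\pi\mathrm i}\oint\frac{1+t}{t^{k+1}}\,dt .$$
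It equals 1 for $k=0,1$ and vanishes for $k\ge2$. The Taylor series of $f$ converges uniformly on $|z|\le19$, so we may average it term by term. □

**Lemma 5.** *Identify $\mathbb C$ with $\mathbb R^2$, and let $H(z)$ be minus the Jacobian of $\varphi(\cdot\,;y,w)$.*

1. *For all $z,z',v$, we have $\operatorname{Re}(\bar v\,H(z)v)\ge2|v|^2$, $\|H(z)\|\le A$, and $\|H(z)-H(z')\|\le A|z-z'|$.*
2. *For fixed $z$, the function $\varphi$ is $A$-Lipschitz in $y$. Any change of $(y,w)$ changes it by at most $A$.*
3. *At distance less than $1/8$ from $[-B,B]$, the function $\varphi$ equals $8\kappa\psi(y-\mu(z),w)$ and is holomorphic in $z$.*

*Proof.* The range of $\Pi$ lies in $\Omega=\{|\operatorname{Re}z|\le B+1/4,\ |\operatorname{Im}z|\le1/4\}$. On $\Omega$ we have $\operatorname{Re}e^{-z}>0$, so $|1-2\mu(z)|\le1$. The identities $4\dot\mu=1-(1-2\mu)^2$ and $(\log\dot\mu)'=1-2\mu$ then give, on $\Omega$,
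$$|\mu-\tfrac12|\le\tfrac12,\qquad e^{-1/2}/\kappa\le|\dot\mu|\le\tfrac12,\qquad|\arg\dot\mu|\le\tfrac14,\qquad|\ddot\mu|\le\tfrac12.\tag{9}$$
In particular $|y-\mu(\Pi(z))|\le2$, so $\varphi$ is well defined.

Let $a=a_1+\mathrm ia_2$ be the product $\partial_y\psi\cdot\dot\mu$, evaluated at $\Pi(z)$. Then $1/(2\kappa)\le|a|\le1$ and $|\arg a|\le1/2$. The bounds on $\partial_y^2\psi$ and $\ddot\mu$ show that $a$ is 1-Lipschitz in $z$.

Let $M_a$ denote multiplication by $a$, and let $G$ be the Jacobian of $\Pi$. The matrix $G$ is diagonal, has entries in $[0,1]$, and is 4-Lipschitz in $z$. By the chain rule,
$$H/(8\kappa)=M_aG+I-G.$$
This matrix has norm at most 2 and is 9-Lipschitz. Its symmetric part has diagonal entries at least $a_1$ and off-diagonal entries at most $|a_2|/2$ in absolute value. The smallest eigenvalue of the symmetric part is therefore at least
$$|a|\big(\cos\tfrac12-\tfrac12\sin\tfrac12\big)\ge1/(4\kappa).$$
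This proves part 1. Part 2 follows from $|\partial_y\psi|\le6/5$ and $|\psi|<19$. Part 3 holds because $\Pi$ is the identity there. □

### B.2 Stability

**Lemma 6.** *For $m<i\le n$, suppose $\delta_i=\delta_{i-1}+(\xi_i-h_i)V_i^{-1}x_i$, and write $v_i=x_i^\top\delta_{i-1}$. If $\operatorname{Re}(\bar v_ih_i)\ge2|v_i|^2$ and $|h_i|\le A|v_i|$, then*
$$\|\delta_n\|_{V_n}^2+\sum_{m<i\le n}|v_i|^2\le\|\delta_m\|_{V_m}^2+2\sum_{m<i\le n}|\xi_i|^2.$$

*Proof.* Expand the square and use $x_i^\top V_i^{-1}x_i\le1/\lambda\le1/(2A^2)$:
$$\begin{aligned}\|\delta_i\|_{V_i}^2-\|\delta_{i-1}\|_{V_{i-1}}^2&=|v_i|^2+2\operatorname{Re}\big(\bar v_i(\xi_i-h_i)\big)+|\xi_i-h_i|^2x_i^\top V_i^{-1}x_i\\&\le|v_i|^2+\big(|\xi_i|^2-3|v_i|^2\big)+\big(|\xi_i|^2+|v_i|^2\big).\end{aligned}$$
Sum over $i$. □

By Lemma 5, the conditions on $h_i$ hold when $h_i=H(z)v_i$. Integrating along a segment shows that they also hold when $h_i=\varphi(z;y,w)-\varphi(z+v_i;y,w)$.

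*Proof of Lemma 2.* Put $\delta_i=\theta_i-\theta_i'$ and $z_i'=x_i^\top\theta_{i-1}'$. Apply Lemma 6 with
$$h_i=\varphi(z_i';y_i,w_i)-\varphi(z_i'+v_i;y_i,w_i),\qquad\xi_i=\varphi(z_i';y_i,w_i)-\varphi(z_i';y_i',w_i).$$
Since $|\xi_i|\le A|y_i-y_i'|$, the first claim follows.

Next, $V_i\delta_i=V_{i-1}\delta_{i-1}+b_ix_i$ with $b_i=v_i+\xi_i-h_i$. On any prefix, Lemma 6 gives $\|v\|_2\le\sqrt2\|\xi\|_2$. Hence $\|b\|_2\le(1+\sqrt2(1+A))\|\xi\|_2\le2A\|\xi\|_2$. □

### B.3 Concentration

**Lemma 7.** *In the setting of Lemma 1, start the recursion for $\theta$ at any time $m$ from any deterministic vector, keeping the matrices $V_i$. For fixed $x\in\mathbb R^d$ and $m\le k\le n$, with probability at least $1-4e^{-L}$,*
$$|x^\top(\theta_k-\mathbb E\theta_k)|\le8A\sqrt L\,\|x\|_{V_k^{-1}}.$$

*Proof.* Fix all inputs $(y_i,w_i)$ and arbitrary replacement inputs. Let $\theta^{(i)}$ be the run in which only input $i$ is replaced. For $m<i,l\le n$, put
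$$N_{li}=|x_l^\top(\theta^{(i)}_{l-1}-\theta_{l-1})|^2,\qquad\Sigma=\max_l\sum_iN_{li},\qquad\beta=A^2/\lambda\le\tfrac12 .$$
Immediately after step $i$, the squared $V_i$-distance between the two runs is at most $\beta$. Lemma 6 therefore gives $\sum_lN_{li}\le\beta$. The Schur test yields $\|N\|_{\rm op}\le\sqrt{\beta\Sigma}$.

We now linearize along the original run. Let $H_l$ be the matrix of Lemma 5 at step $l$ of that run, and consider the recursion of Lemma 6 with $\delta_m=0$ and $h_l=H_lv_l$. This recursion is real-linear in $\xi$. If $F$ denotes the real or the imaginary part, Lemma 6 implies
$$F(x^\top\delta_k)=\sum_l\operatorname{Re}(\bar a_l\xi_l)\qquad\text{for some }a\text{ with }\|a\|_2\le\sqrt2\,\|x\|_{V_k^{-1}}.$$

By Lemma 5 and Taylor's theorem, $\theta^{(i)}-\theta$ solves this linear recursion with $|\xi_i|\le A$ and $|\xi_l|\le AN_{li}/2$ for $l\ne i$. The vector $a$ does not depend on $i$. Thus $|F(x^\top(\theta_k^{(i)}-\theta_k))|\le A|a_i|+\frac A2\sum_l|a_l|N_{li}$, and
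$$\Big(\sum_iF\big(x^\top(\theta_k^{(i)}-\theta_k)\big)^2\Big)^{1/2}\le\sqrt2A\,\|x\|_{V_k^{-1}}\big(1+\tfrac12\sqrt{\beta\Sigma}\big).\tag{10}$$

Apply (10) with $x=x_l$, $k=l-1$ and both choices of $F$, and maximize over $l$. This gives $\sqrt\Sigma\le2\sqrt\beta+\beta\sqrt\Sigma$, so $\sqrt\Sigma\le4\sqrt\beta$. The last factor in (10) is therefore at most 2.

We may now apply (17) to the real and imaginary parts with $v=8A^2\|x\|_{V_k^{-1}}^2$ and $u=2\sqrt{vL}$. A union bound completes the proof. □

### B.4 Proof of Lemma 1

Let $\theta^{[m]}_k$, for $m\le k\le n$, be the run started from $\theta_\star$ at time $m$. We prove by downward induction on $m$ that
$$\|\mathbb E\theta_k^{[m]}-\theta_\star\|_{V_k}\le(n-m)/T\qquad(m\le k\le n).\tag{11}$$
The case $m=n$ is immediate. Assume (11) for some $m\ge1$, and define
$$\mathcal G=\big\{|x_l^\top(\theta^{[m]}_{l-1}-\theta_\star)|\le1/16\ \text{ for all }m<l\le n\big\}.$$
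This event depends only on inputs after time $m$. Since $(8A\sqrt L+1)/\sqrt\lambda\le1/16$, Lemma 7 and (11) give $\mathbb P(\mathcal G^c)\le4Te^{-L}\le1/T$.

For complex $z$ with $|z|<20$, let $\Theta_k(z)$ be the run started at time $m$ from $\theta_\star+8\kappa zV_m^{-1}x_m$. For $k\ge m$,
$$\Theta_k(0)=\theta_k^{[m]},\qquad\Theta_k\big(\psi(y_m-\mu(x_m^\top\theta_\star),w_m)\big)=\theta_k^{[m-1]}.$$
Lemma 6 gives
$$\|\Theta_k(z)-\Theta_k(0)\|_{V_k}\le160\kappa/\sqrt\lambda<1/16.\tag{12}$$

On $\mathcal G$, every prediction $x_l^\top\Theta_{l-1}(z)$ is consequently at distance less than $1/8$ from $[-B,B]$. By part 3 of Lemma 5, each $\Theta_k$ is then holomorphic on $|z|<20$.

Condition on the inputs after time $m$. On $\mathcal G$, identity (1) and $\mathbb Ey_m=\mu(x_m^\top\theta_\star)$ show that the conditional mean of $\theta_k^{[m-1]}$ is exactly $\theta_k^{[m]}$. Outside $\mathcal G$ we use (12). Hence
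$$\|\mathbb E\theta_k^{[m-1]}-\mathbb E\theta_k^{[m]}\|_{V_k}\le\mathbb P(\mathcal G^c)\le1/T.$$
This proves (11) for $m-1$, the case $k=m-1$ being trivial.

Finally, Lemma 6 bounds the effect of starting from zero by $\|\theta_n-\theta_n^{[0]}\|_{V_n}\le B\sqrt\lambda$. Together with (11) and Lemma 7, this gives the confidence multiplier $B\sqrt\lambda+1+8A\sqrt L\le\alpha$. □

## C Proof of Lemma 3

We show that prediction errors raise the weight of accurate candidates. We then exhibit a distribution of accurate candidates and bound its divergence from the prior. Fix a predictor $(s,j)$ and omit the index $s$.

**Gain from one bet.** Let $f,\hat m\in[0,1]$ and $r\sim\mathrm{Bern}(m)$. Put
$$y=(|f-\hat m|-\epsilon)_+,\qquad h=(|f-m|-\epsilon)_+,\qquad\chi=\chi(f-\hat m).$$
Then $|\chi|=\min\{\epsilon,y\}$, and
$$\chi(m-\hat m)=\chi(f-\hat m)+\chi(m-f)\ge|\chi|(y-h),$$
where juxtaposition in this display denotes multiplication by the number $\chi$. Also,
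$$|\chi|y\ge\epsilon(y-\epsilon)_+\ge\epsilon\big[(|\hat m-m|-3\epsilon)_+-h\big].$$
Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and $\chi^2\le|\chi|y$, we obtain
$$\mathbb E_r\log\big(1+\tfrac12\chi\cdot(r-\hat m)\big)\ge\tfrac14|\chi|y-\tfrac12\epsilon h\ge\tfrac\epsilon4\big[(|\hat m-m|-3\epsilon)_+-3h\big].\tag{13}$$

**A distribution of accurate candidates.** Define
$$\zeta'_{t,a}=\operatorname{sign}(\zeta_{t,a})\,\big(|\zeta_{t,a}|-\Delta/\sqrt d\big)_+ .$$
Then $|\zeta_{t,a}-\zeta'_{t,a}|\le\Delta/\sqrt d$ and $\|\zeta'\|_2^2=\Delta^2\Psi_2(\Delta)/d$. A single time index below refers to the played arm.

Alongside the actual run $\theta$ on $P$, consider runs $\theta'$ and $\theta^\circ$ with responses $r_t-\zeta'_t$ and $r_t-\zeta_t$. All responses lie in $[-1,2]$. Lemma 2 and $|P|\le2dL/\tau$ give, at every time,
$$\|\theta'-\theta^\circ\|_V^2\le4A^2L\Delta^2/\tau\le\epsilon^2/\tau .$$

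Let $b$ be the sequence of Lemma 2 for $\theta-\theta'$, indexed by rounds and set to zero outside the final set $P$. Define $\rho=N(-\operatorname{Re}b/\sigma,\ I_T)$. Each pair $(t,a)$ enters $P$ with probability at most $2^{-j}$, so
$$\mathbb E\,\mathrm{KL}(\rho\|\nu_0)\le\frac{2A^4}{\sigma^2}\,\mathbb E\sum_{t\in P}(\zeta_t')^2\le\frac{2A^4\,2^{-j}\Delta^2\Psi_2(\Delta)}{d\sigma^2}.\tag{14}$$

For $t\in E$, let $f_t(g)$ be the candidate mean at $x_t$ before the update. The predictor covers $x_t$. Under $g\sim\rho$, the argument of $\mu$ in $f_t(g)$ is $\operatorname{Re}x_t^\top\theta'$ plus a centered Gaussian of variance at most $\sigma^2\tau=\epsilon^2/(2L)$. Its distance from $x_t^\top\theta_\star$ has three parts:

- The Gaussian is at most $\epsilon$ in absolute value, except with probability $2e^{-L}$.
- We always have $|x_t^\top(\theta'-\theta^\circ)|\le\epsilon$.
- We have $|x_t^\top(\theta^\circ-\theta_\star)|\le\alpha\sqrt\tau\le\epsilon$, except with probability $4e^{-L}$. This is Lemma 1, applied conditionally on the field $\mathcal F_s$ of Section E.1.

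Outside these exceptions, $|f_t(g)-m_t|\le3\epsilon/4+|\zeta_t|$. Since $\epsilon\ge4\Delta$, the excess $h_t(g)=(|f_t(g)-m_t|-\epsilon)_+$ is then at most $(|\zeta_t|-\Delta)_+$. It is always at most one. Each pair $(t,a)$ enters $E$ with probability at most $2^{-j-1}$, so
$$\mathbb E\sum_{t\in E}\int h_t\,d\rho\le2^{-j-1}\Psi_1(\Delta)+6Te^{-L}.\tag{15}$$

**Errors on sampled arms.** The final density $d\nu/d\nu_0$ is the product of the factors in (4), and it integrates to one. Jensen's inequality gives
$$\int\log\frac{d\nu}{d\nu_0}\,d\rho\le\mathrm{KL}(\rho\|\nu_0).$$

Condition on $\mathcal F_s$ and on all rewards and circle points in the final set $P$. This fixes $\rho$, the set $E$ and the functions $f_t$. The rewards in $E$ remain independent, and each prediction depends only on the earlier ones. We can therefore apply (13) to each factor. With $\ell_{t,a}=(|\hat m(x_{t,a})-m_{t,a}|-3\epsilon)_+$, this yields
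$$\mathbb E\sum_{t\in E}\ell_{t,a_t}\le\frac4\epsilon\,\mathbb E\,\mathrm{KL}(\rho\|\nu_0)+3\,\mathbb E\sum_{t\in E}\int h_t\,d\rho .$$

**Errors on all predicted arms.** The history on arrival at level $s$ determines $Q$, $j(a)$ and $\ell_{t,a}$. If $Q<1$ and $j(a)=j$, arm $a$ enters $E$ with conditional probability exactly $2^{-j-1}$. Multiply the last display by $2^{j+1}$ and use (14) and (15). Summing over rounds that reach the level and over their active arms, we get
$$\mathbb E\sum_{t:\,Q<1}\ \sum_{a:\,j(a)=j}\ell_{t,a}\le\frac{16A^4\Delta^2\Psi_2(\Delta)}{d\epsilon\sigma^2}+3\Psi_1(\Delta)+36\cdot2^JTe^{-L}.$$

Here $d\epsilon\sigma^2=\epsilon^2R_0/(2L)\ge2A^2\Delta^2R_0$. The last term is at most one because $2^J\le2TK$. Elimination occurs only when $Q<1$, and $D_{t,s}$ is at most the sum of the active arms' excess errors. Summing over $j$ proves the lemma. □

## D Proofs of Theorem 2 and Corollary 1

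**A family of instances.** Let $2\le k\le T$ and $0<\Delta\le1/128$. Choose unit vectors $v_1,\dots,v_k$ orthogonal to the coordinate vector $e_d$. Every round offers these $k$ features, a reference arm with feature $e_d$, and zero features for any remaining arms.

For $l=1,2$, put $h_l=\mu^{-1}(1/2+l\Delta)$. Since $\dot\mu\ge1/6$ on $[-1,1]$, we have $h_l\le6l\Delta$.

- Instance 0 has $\theta_\star=h_1e_d$ and $\zeta=0$. The reference arm has mean $1/2+\Delta$, and all others have mean $1/2$.
- Instance $i\in[k]$ has $\theta_\star=h_1e_d+h_2v_i$. Its errors are $\zeta_{t,a}=1/2-\mu(h_2v_a^\top v_i)$ for $a\in[k]\setminus\{i\}$, and zero otherwise.

All these parameters have norm at most one. The means in instance $i$ differ from those in instance 0 only at arm $i$, whose mean is $1/2+2\Delta$.

**Lemma 8.** *If the expected regret on instance 0 is at most $R_0$ and $k\ge128R_0\Delta$, then the expected regret on some instance $i\in[k]$ is at least $T\Delta/4$.*

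*Proof.* Let $N_i$ count the pulls of arm $i$. Some $i\in[k]$ satisfies $\mathbb E_0N_i\le\min\{T,R_0/\Delta\}/k$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\log(1-16\Delta^2)\,\mathbb E_0N_i\le16R_0\Delta/k\le1/8 .$$
By Pinsker's inequality, $\mathbb E_iN_i\le T/k+T/4\le3T/4$. Every other arm has gap at least $\Delta$ in instance $i$. □

*Proof of Theorem 2.* We prove the three bounds in order.

*First bound.* Take $k=\min\{d-1,T\}$, orthonormal $v_i$, and $\Delta=\sqrt{k/T}/128$. All instances then have $\zeta=0$. Either $R_0>\sqrt{kT}$, or Lemma 8 applies. In both cases $R_0\ge\sqrt{kT}/512$.

*Second bound.* Set all features to zero and put $\gamma=\min\{1/2,CT^{-1/p}\}$. For each round, choose one of the first two arms by an independent fair coin, tossed before play. Give that arm error $\gamma$ and all other arms error zero. Then $\|\zeta\|_p\le C$. Averaged over the coins, every algorithm has regret at least $\gamma T/2$, so some fixed outcome has at least this regret.

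*Third bound.* We may assume $R\le T/1024$. Set
$$\Delta=8R/T,\qquad k=\max\{2,\lceil128R_0\Delta\rceil\}.$$
Then $\Delta\le1/128$ and $k\le T$. The first bound gives $R_0\Delta\ge8R_0^2/T\ge c$, and hence $Tk\le c'R_0R$.

Draw the $v_i$ independently and uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}\times\{0\}$. By Hoeffding's inequality, a given pair violates
$$|v_a^\top v_i|\le2\sqrt{\log T/(d-1)}$$
with probability at most $2T^{-2}$. There are fewer than $T^2/2$ pairs, so some choice has no violation. For this choice, every error has magnitude at most $9\Delta\sqrt{\log T/d}$.

By Lemma 8, some instance has expected regret at least $2R$. Its errors must therefore have norm greater than $C$:
$$C<9\Delta(Tk)^{1/p}\sqrt{\frac{\log T}{d}}\le c'\,\frac RT\,(R_0R)^{1/p}\sqrt{\frac{\log T}d}.$$
Solving for $R$ and using $\log T\ge1$ gives $R\ge c\,\Phi_p(C,R_0)/\sqrt{\log T}$. □

*Proof of Corollary 1.* Put $X=(\sqrt d\,CT)^{p/(p+2)}$. For the upper bound, apply (6) with $R_0=\max\{\alpha\sqrt{dT},X\}$. Then $\Phi_p(C,R_0)\le X$. The bound follows from $B\le\kappa$ and $R_T\le T$.

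For the lower bound, apply Theorem 2 with $R_0=R$ equal to the algorithm's worst-case expected regret. The third inequality rearranges to $R\ge c\min\{T,X/\sqrt{\log T}\}$. Combine it with the first two. □

## E Conditional Independence and Concentration Inequalities

### E.1 Conditional Independence

We use the level argument of Auer (2002) in the following form. Give each level its own independent arrays of reward uniforms, circle points and sampling seeds, all indexed by rounds. A round that explores at level $s$ uses that level's uniform. This leaves the law of the interaction unchanged, because the level and the arm are chosen before the reward is drawn.

Let $\mathcal F_s$ be generated by all arrays of the levels below $s$ and by the sampling seeds of level $s$. Lower levels never use data stored at level $s$ or above. Sampling at level $s$ uses only the active features, the matrices $V$ and the seeds.

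Hence $\mathcal F_s$ determines, over the whole horizon, which rounds reach level $s$, their active sets, the sampled arms and the sets that receive them. The uniforms and circle points of level $s$ are independent of $\mathcal F_s$. Given $\mathcal F_s$, every design at this level is therefore fixed, and its rewards are independent with means $m_{t,a_t}$.

### E.2 Cited Inequalities

**Elliptical potential** (Abbasi-Yadkori et al., 2011, Lemma 11). If $\|x_i\|_2\le1$ and $V_i=\lambda I+\sum_{l\le i}x_lx_l^\top$, then
$$\sum_{i\le n}\min\{1,\|x_i\|^2_{V_{i-1}^{-1}}\}\le2d\log\big(1+n/(d\lambda)\big).\tag{16}$$
For our parameters and $n\le T$, the right side is at most $2dL$.

**Exponential Efron–Stein inequality** (Boucheron et al., 2003, Corollary 3). Let $Z$ be a bounded function of independent inputs. Let $Z^{(i)}$ be its value when input $i$ is replaced by an independent copy. If $\sum_i(Z-Z^{(i)})^2\le v$ almost surely, then for every $u>0$,
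$$\mathbb P(|Z-\mathbb EZ|>u)\le2e^{-u^2/(4v)}.\tag{17}$$
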